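# Multiple Splitting Algorithms with Cube-Root Complexity for Convex Functions in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study splitting algorithms for minimizing a sum of $K$ Lipschitz convex functions on $\mathbb R^n$ in general position, meaning that each function is composed with an independent random rotation. Neither smoothness nor strong convexity is assumed. In the worst case, an $\epsilon$-optimal solution of a nonsmooth sum costs order $1/\epsilon$ iterations. We give a parallel algorithm, with two proximal steps per function and iteration, that needs $O(\epsilon^{-1/3}\log^{4/3}(1/\epsilon))$ iterations whenever one function is a symmetric regularizer such as the $\ell_1$ norm or the nuclear norm. The other functions are arbitrary, and the bound is independent of $n$ once $n$ exceeds a polynomial in $1/\epsilon$. More generally, the exponent $1/3$ holds unless every function acts like a linear equality constraint. We also prove that the exponent is optimal: every method needs $\Omega(\epsilon^{-1/3})$ rounds on a random basis pursuit problem. The upper bound rests on a Gaussian isoperimetric inequality for the Jacobians of proximal maps.

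## 1. Introduction

Regularized data fitting, compressed sensing and penalty formulations of conic programs all lead to problems of the form
$$\min_{x\in\mathbb R^n}\ F(x)\equiv\sum_{i=1}^K f_i(x),\tag{1.1}$$
where each $f_i$ is convex and has a tractable proximal map. Goldfarb and Ma [9] proposed parallel algorithms for (1.1) in which processor $i$ minimizes $f_i$ plus quadratic models of the other functions. Their accelerated algorithm takes $O(1/\sqrt\epsilon)$ iterations on smooth problems. The applications that motivated them are nonsmooth, and for these they obtain $O(1/\epsilon)$ through Nesterov's smoothing [19]. In the worst case the latter bound cannot be improved, either with proximal oracles [2, 28] or with matrix-vector products [20].

Worst-case instances align the functions with one another very carefully. We ask how fast splitting can be when there is no such alignment. As in the theory of convex demixing [15], we take $f_i(x)=g_i(U_ix)$, with arbitrary convex $g_i$ and independent random rotations $U_i$. This covers, for instance, a fixed regularizer plus losses $\ell_i(A_ix-b_i)$ with independent Gaussian matrices $A_i$ and fixed $b_i$.

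Several kinds of convergence results are known for random problems. Average-case optimal methods have been found for quadratics [22]. Projected gradient methods converge linearly when a structured signal is recovered from enough measurements [21]. Restarted primal-dual methods converge linearly on linear programs [1], with bounds on random instances that grow polynomially with the dimension [29]. Closest to our algorithms are expectation propagation [17] and orthogonal and vector approximate message passing [14, 23], including versions with nonseparable maps [7] and explicit orthogonalization [12]. Gerbelot, Abbara and Krzakala [8] studied such an iteration with frozen parameters for least squares with a separable penalty, and proved that it converges under sufficient strong convexity. Lower bounds for first-order methods on random data were proved in [6, 18], for estimating a planted signal in a fixed number of iterations. None of these works determines the dimension-free complexity of nonsmooth problems without strong convexity.

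In this paper we show that this complexity is $\epsilon^{-1/3}$, up to a logarithmic factor, for a large class of such problems.

- Theorem 3.5 bounds the number of iterations for arbitrary Lipschitz convex $g_i$ by $(\kappa^2\epsilon)^{-1/3}+\kappa^{-1}$, up to logarithms. The number $\kappa\in(0,1]$ is small only if all the proximal maps are close to affine projections.
- Theorem 4.1 bounds $\kappa$ from below when $g_1$ is a symmetric regularizer, whatever the other functions are.
- Theorem 5.2 gives the lower bound $\Omega(\epsilon^{-1/3})$ for basis pursuit. It applies to all randomized methods, even with nearly linearly many oracle calls per round.
- Theorem 5.4 shows that general position alone is not enough: two linear equations still require $\Omega(1/\epsilon)$ rounds.

In particular, regularized nonsmooth problems in general position can be solved with a better exponent than the one that is optimal for smooth problems in the worst case. We are not aware of an earlier upper or lower bound with exponent $1/3$ for these problems.

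The acceleration does not come from momentum. Each processor solves its subproblem twice, with opposite random linear tilts of relative size $\tau$, and averages the two solutions. We prove that the iteration then contracts at a rate $\theta\gtrsim\kappa\tau$, up to a logarithm, while the objective is biased by only $O(\tau^2\theta)$. Averages of proximal maps are studied in [3], and random perturbations were used in [16] to smooth denoisers. What we add is this relation between rate and bias. Our probabilistic tool is the conditioning technique of [4, 5], in the sequential form used in [13].

Section 2 sets up the model and analyzes a general class of splitting iterations. Section 3 presents the fast algorithm and its complexity. Section 4 treats regularized problems, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. A class of orthogonal splitting algorithms

Throughout, $K\ge2$ is fixed and $\epsilon\in(0,1/2]$. The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line. "With high probability" means with probability at least $1-C/n$.

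**Assumption 2.1.** $f_i(x)=g_i(U_ix)$, where $g_i:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz, and $U_1,\dots,U_K$ are independent Haar distributed orthogonal matrices.

Our algorithms commute in law with a common rotation, so the results also hold when one function is left unrotated.

**Definition 2.2.** A point $x$ is *$\epsilon$-optimal* if $F(x)\le\min_{\|u\|\le1}F(u)+\epsilon$.

This is the usual notion when a minimizer lies in the unit ball. For Lipschitz constant $G$ and radius $R$, replace $\epsilon$ by $\epsilon/(GR)$.

**Definition 2.3.** A *$k$-round method* knows $g_1,\dots,g_K$ and may use internal randomness. In each round, processor $i$ asks at most $N$ questions, each either *forward* ($v\mapsto U_iv$) or *backward* ($u\mapsto U_i^\top u$). A question may depend on the internal randomness, on all answers from earlier rounds, and on the same processor's earlier answers in the current round. The output is any measurable function of the randomness and the answers.

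A value, subgradient or proximal point of $f_i$ costs at most two questions. Hence the algorithms of [9], alternating direction methods and gradient methods are all of this type.

We write $\xi,\zeta$ for independent $\mathcal N(0,I/n)$ vectors. Let $h,h'$ be jointly Gaussian, each with law $\mathcal N(0,\sigma^2I/n)$, and with cross-covariance $\varrho\sigma^2I/n$. We call $\varrho$ their correlation. For Lipschitz maps $\Phi,\Psi$, Gaussian integration by parts gives
$$\frac{d}{d\varrho}\mathbb E\langle\Phi(h),\Psi(h')\rangle=\frac{\sigma^2}{n}\mathbb E\langle D\Phi(h),D\Psi(h')\rangle_F .\tag{2.1}$$
Integrating from $\varrho$ to 1 and using the Cauchy–Schwarz inequality, we get
$$\mathbb E\|\Phi(h)-\Phi(h')\|^2\le \tfrac1n\mathbb E\|D\Phi(h)\|_F^2\cdot\mathbb E\|h-h'\|^2.\tag{2.2}$$

To processor $i$ we attach two mutually orthogonal subspaces $\mathcal V_i,\mathcal W_i$, initially zero. A forward question $v$ adds to $\mathcal V_i$ the component of $v$ orthogonal to $\mathcal W_i$. A backward question $u$ adds to $\mathcal W_i$ the component of $U_i^\top u$ orthogonal to $\mathcal V_i$. Thus $U_i$ has been revealed on $\mathcal V_i\oplus\mathcal W_i$. We write $\mathcal V_i^\ell,\mathcal W_i^\ell$ for the subspaces after round $\ell$, and omit the superscript for the final ones. Two subspaces are *$\eta$-orthogonal* if their unit vectors have inner products at most $\eta$.

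The next lemma underlies both the upper and the lower bounds.

**Lemma 2.4.** *Consider a $k$-round method, let $m=kN$, and suppose that $\delta:=\sqrt{m\log n/n}\le c$. Let the unit vector $\nu$ and the $\mathcal N(0,I/n)$ vectors $\zeta_i$ be part of its internal randomness. Fix 1-Lipschitz maps $\Gamma:(\mathbb R^n)^3\to\mathbb R$ and $\Phi:\mathbb R^n\to\mathbb R^n$. With high probability the following hold for all $i\ne j$ and all $\ell$.*

*(a) The subspaces $\mathbb R\nu,\mathcal W_1,\dots,\mathcal W_K$ are pairwise $C\delta$-orthogonal, and $\mathcal V_i^{\ell+1}$ is $C\delta$-orthogonal to $\mathcal W_j\ominus\mathcal W_j^{\ell}$.*

*(b) For all $z,z'\in\mathcal V_i$ of norm at most 1,*
$$|\Gamma(U_iz,U_iz',\zeta_i)-\mathbb E\,\Gamma(h,h',\zeta)|\le C\delta .$$
*Here $(h,h')$ is centered Gaussian and independent of $\zeta$, and its covariance is the Gram matrix of $(z,z')$ tensored with $I/n$.*

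*(c) If $z,z'\in\mathcal V_i$, $\|z\|=\|z'\|\le1$ and $z-z'\perp\mathcal V_i^\ell$, then the projection of $U_i^\top(\Phi(U_iz)-\Phi(U_iz'))$ on $\mathcal W_i^\ell$ has norm at most $C\delta$.*

*Proof.* Give each of the $m$ question slots of processor $i$ an independent $\mathcal N(0,I/n)$ seed, and let $\Xi_i$ be the $n\times m$ matrix of these seeds. Call a slot void if it is unused or its answer follows from earlier ones. In the other slots we may assume that the question is a unit vector orthogonal to the subspace where $U_i$, or $U_i^\top$, is already known.

Given the past, the $U_i$ are independent and uniform subject to the earlier answers. The new answer is therefore a uniform unit vector orthogonal to the known subspace on its side. We generate it by projecting the seed and normalizing. The forward questions then form an orthonormal basis of $\mathcal V_i$, and the backward answers form one of $\mathcal W_i$.

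We use one net argument several times. A bounded subset of $\mathbb R^{3m}$ has a $1/n$-net with $n^{Cm}$ points. Hence variables with tails $2\exp(-cns^2)$ are at most $C\delta$ on the whole net with high probability. In each use below, the dependence on the index is bilinear, or is Lipschitz because $\|\Xi_i\|\le2$ with high probability. So the bound extends from the net to the set.

Fix $i$ and one of the two sides of $U_i$. Let $o_p$ be the unit vector that slot $p$ adds on that side, or zero if the slot is void. Let $R_{ps}$ be the inner product of $o_p$ with seed $s$ for $p<s$, and zero otherwise. For fixed unit vectors $a,a'$, the sum $\sum_s a_s\sum_{p<s}a'_pR_{ps}$ has conditionally centered Gaussian increments of variance at most $a_s^2/n$. The net argument gives $\|R\|\le C\delta$.

The projection removes $\sum_pR_{ps}o_p$ from seed $s$, and all seeds have norm within $C\delta$ of 1. So the normalizing factors are within $C\delta$ of 1, and
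$$\Big\|\sum_s a_s\,\mathrm{answer}_s-\Xi_ia\Big\|\le C\delta\|a\|\tag{2.3}$$
whenever $a$ is supported on the nonvoid forward slots, or on the nonvoid backward slots.

The first part of (a) follows from (2.3) and $\|\Xi_i^\top\Xi_j\|,\|\Xi_i^\top\nu\|\le C\delta$. For the second part, $\mathcal V_i^{\ell+1}$ is determined by the internal randomness, the seeds of rounds $1,\dots,\ell$, and the seeds of processor $i$ in round $\ell+1$. It is thus independent of the seeds of processor $j$ after round $\ell$. The net argument and (2.3) give the claim.

For (b), Gaussian concentration and the net argument show that $\Gamma(\Xi_ia,\Xi_ia',\zeta_i)$ is within $C\delta$ of its mean for all $a,a'$ in the unit ball. Take for $a,a'$ the coordinates of $z,z'$ in the basis of forward questions, and apply (2.3).

For (c), fix $a,a'$ of equal norm that agree on the slots of rounds $1,\dots,\ell$, and a unit vector $a''$. Let $W$ have as columns the nonvoid backward questions of those rounds, and zeros elsewhere. Condition on those rounds. Then $\langle Wa'',\Phi(\Xi_ia)-\Phi(\Xi_ia')\rangle$ is a 2-Lipschitz function of the later seeds. Its mean is zero, because $\Xi_ia$ and $\Xi_ia'$ have the same conditional law. The net argument over $(a,a',a'')$ and (2.3) finish the proof. ∎

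We apply the lemma to a bounded number of maps, after rescaling. Taking $\Gamma=\|\Phi\pm\Psi\|$, whose variance is of order $1/n$, shows that inner products of Lipschitz maps are also close to their Gaussian means. The errors are $\delta$ times a polynomial in the Lipschitz constants and sizes involved. These will always be at most $\epsilon^{-C}$, and we write $O(\delta)$ for a quantity bounded by $\epsilon^{-C}\delta$.

In (b), $h'$ is a multiple of $h$ plus an independent centered vector. Hence, for all $z\in\mathcal V_i$ of norm $\sigma>0$,
$$\mathbb E\langle\Phi(\sigma\xi,\zeta),\xi\rangle=0\quad\Longrightarrow\quad\Pi_{\mathcal V_i}U_i^\top\Phi(U_iz,\zeta_i)=O(\delta),\tag{2.4}$$
where $\Pi$ denotes Euclidean projection.

Now let $q_0,\dots,q_K\ge0$, $r^2=\sum_{j=0}^Kq_j$ and $\sigma_i^2=r^2-q_i$. We call maps $X_i:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ *matched* if their Lipschitz constants, $r$ and $1/\sigma_i$ are at most $\epsilon^{-C}$ and, with $h=\sigma_i\xi$,
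$$\mathbb E\langle X_i(h,\zeta),h\rangle=\sigma_i^2,\qquad\mathbb E\|X_i(h,\zeta)\|^2=r^2.\tag{2.5}$$
Put $\phi_i(h,\zeta)=X_i(h,\zeta)-h$ and $s_i=\frac1n\mathbb E\|D_h\phi_i\|_F^2$. Then $\mathbb E\langle\phi_i,h\rangle=0$ and $\mathbb E\|\phi_i\|^2=q_i$.

> **Algorithm 1: A class of orthogonal splitting algorithms**
>
> Draw independently a uniform unit vector $\nu$ and $\zeta^1,\dots,\zeta^K\sim\mathcal N(0,I/n)$. Set $z^i_{(0)}=\sigma_i\nu$.
>
> For $k=1,2,\dots$, and for $i=1,\dots,K$ in parallel:
>
> - compute $x^i_{(k)}:=U_i^\top X_i(U_iz^i_{(k-1)},U_i\zeta^i)$;
> - let $w^i_{(k)}$ be the component of $x^i_{(k)}$ orthogonal to $z^i_{(0)},\dots,z^i_{(k-1)}$;
> - form the common point $x_{(k)}:=\sqrt{q_0}\,\nu+\sum_{j=1}^Kw^j_{(k)}$;
> - let $z^i_{(k)}$ be the component of $x_{(k)}$ orthogonal to $w^i_{(1)},\dots,w^i_{(k)}$, rescaled to length $\sigma_i$. Stop if this component is zero.

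**Lemma 2.5.** *Run Algorithm 1 with matched maps for $k_0+1$ iterations. Let $m=2(k_0+1)$, and suppose that $\delta\le\epsilon^C$ for a large enough $C$. Put $\Delta^i_{(k)}=w^i_{(k+1)}-w^i_{(k)}$. With high probability the algorithm does not stop early, and for $1\le k\le k_0$,*
$$\|w^i_{(k)}\|^2=q_i+O(\delta),\qquad\|x_{(k)}\|^2=r^2+O(\delta),$$
$$z^i_{(k)}=x_{(k)}-w^i_{(k)}+O(\delta),\qquad x^i_{(k+1)}=x_{(k)}+\Delta^i_{(k)}+O(\delta).\tag{2.6}$$
*Moreover, for $k\ge2$,*
$$\|\Delta^i_{(k)}\|^2\le s_i\sum_{j\ne i}\|\Delta^j_{(k-1)}\|^2+O(\delta).\tag{2.7}$$

*Proof.* The vectors $\zeta_i=U_i\zeta^i$ are Gaussian and independent of the rotations, so we may regard them as internal randomness. An iteration then consists of one forward and one backward question per processor. The $z^i_{(k)}$ that are submitted span $\mathcal V_i$, and the $w^i_{(k)}$ span $\mathcal W_i$.

Since $z^i_{(k-1)}\in\mathcal V_i$ has norm exactly $\sigma_i$, (2.4) gives
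$$w^i_{(k)}=U_i^\top\phi_i(U_iz^i_{(k-1)},\zeta_i)+O(\delta)=x^i_{(k)}-z^i_{(k-1)}+O(\delta),$$
and Lemma 2.4(b) gives $\|w^i_{(k)}\|^2=q_i+O(\delta)$. By Lemma 2.4(a), $\|x_{(k)}\|^2=r^2+O(\delta)$. For the same reason $x_{(k)}-w^i_{(k)}$ has squared norm $\sigma_i^2+O(\delta)$, and its projection on $\mathcal W_i$ is $O(\delta)$. Hence the algorithm does not stop, and (2.6) holds. These errors do not accumulate, because each iteration starts from an exactly normalized vector of $\mathcal V_i$.

Finally, Lemma 2.4(b) and (2.2), applied conditionally on $\zeta$, give $\|\Delta^i_{(k)}\|^2\le s_i\|z^i_{(k)}-z^i_{(k-1)}\|^2+O(\delta)$. By (2.6), the difference on the right is $\sum_{j\ne i}\Delta^j_{(k-1)}+O(\delta)$. Lemma 2.4(a) then yields (2.7). ∎

## 3. A fast multiple splitting algorithm

We first regularize slightly, so that the parameters below lie in a compact set. Let
$$g_i^\epsilon(u)=\min_v\Big\{g_i(v)+\frac{\|u-v\|^2}{2\epsilon}\Big\}+\frac\epsilon2\|u\|^2,\qquad f_i^\epsilon(x)=g_i^\epsilon(U_ix).$$
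This function is $\epsilon$-strongly convex, its gradient is $(2/\epsilon)$-Lipschitz, and
$$g_i(u)-\frac\epsilon2\le g_i^\epsilon(u)-\frac\epsilon2\|u\|^2\le g_i(u),\qquad\|\nabla g_i^\epsilon(u)-\epsilon u\|\le1.\tag{3.1}$$

The parameters are $\alpha_i\in[\epsilon,2/\epsilon]$ and $q_i\ge0$ for $1\le i\le K$, and $\tau\in[\sqrt\epsilon,1]$. We set $q_0=\epsilon^4$, define $r$ and $\sigma_i$ as before, and put
$$\alpha=\sum_i\alpha_i,\qquad a_i=\frac{\alpha_i}\alpha,\qquad p_i=1-a_i,\qquad\gamma_i=\alpha p_i,\qquad\beta=\sum_ia_ip_i .$$
Note that $\min_jp_j\le\beta\le2p_i$ for every $i$.

Let $P_i(u)=\arg\min_v\{g_i^\epsilon(v)+\frac{\gamma_i}2\|v-u\|^2\}$. This map is the gradient of a convex function. Its Jacobian $J_i$ exists almost everywhere, is symmetric, and satisfies
$$\frac{\gamma_i}{\gamma_i+2/\epsilon}I\preceq J_i\preceq\frac{\gamma_i}{\gamma_i+\epsilon}I.\tag{3.2}$$
Define
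$$u_\pm=\frac{h\pm\tau\sigma_i\zeta}{p_i},\qquad X_i(h,\zeta)=\frac{P_i(u_+)+P_i(u_-)}2 .\tag{3.3}$$
For $h=\sigma_i\xi$, the vectors $u_\pm$ have the same law and correlation $\varrho_\tau=(1-\tau^2)/(1+\tau^2)$. For a pair $u,u'$ with that same marginal law and correlation $\varrho\in[0,1]$, let
$$M_i=\mathbb EJ_i(u),\qquad d_i(\varrho)=\tfrac1n\mathbb E\operatorname{tr}\big[J_i(u)(I-J_i(u'))\big].$$
By the Hermite expansion of $J_i$, the quantity $\mathbb E\operatorname{tr}J_i(u)J_i(u')$ is a power series in $\varrho$ with nonnegative coefficients. So $d_i$ is nonincreasing. Also $d_i\ge c\epsilon^4$ by (3.2). The two quantities that govern the algorithm are
$$\theta=\frac1\beta\sum_id_i(\varrho_\tau),\qquad\kappa=\frac1\beta\sum_id_i(0)=\frac1{n\beta}\sum_i\operatorname{tr}(M_i-M_i^2).\tag{3.4}$$

**Definition 3.1.** The parameters are *balanced* if $\tau^2=\min\{1,\epsilon/\theta\}$ and, for all $i$,
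$$\tfrac1n\operatorname{tr}M_i=p_i,\qquad\mathbb E\|X_i(\sigma_i\xi,\zeta)-\sigma_i\xi\|^2=q_i .$$

**Lemma 3.2.** *Balanced parameters exist. For any balanced parameters, the maps (3.3) are matched, $\theta\le\kappa\le1$, and*
$$r\le2/\epsilon,\qquad\alpha\beta r\le C,\qquad\alpha\beta\sigma_i/p_i\le C.\tag{3.5}$$

*Proof.* Restrict each $q_i$ to $[0,4/\epsilon^2]$ and consider the map
$$\alpha_i\mapsto\gamma_i\Big(\frac n{\operatorname{tr}M_i}-1\Big),\qquad q_i\mapsto\min\Big\{\frac4{\epsilon^2},\mathbb E\|\phi_i\|^2\Big\},\qquad\tau^2\mapsto\min\Big\{1,\max\Big\{\epsilon,\frac\epsilon\theta\Big\}\Big\}.$$
By (3.2), it sends the parameter box into itself. It is continuous. Indeed, $\sigma_i\ge\epsilon^2$, and $P_i(u)$, as a function of a standard Gaussian vector, depends continuously in $L^2$ on the parameters. Its first Hermite coefficients determine $M_i$. By (2.1), $d_i(\varrho_\tau)$ is the derivative at $\varrho_\tau<1$ of a power series whose coefficients vary continuously in $\ell_1$. Brouwer's theorem gives a fixed point.

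At a fixed point, or at any balanced parameters, $\operatorname{tr}M_i=np_i$. Integration by parts then gives the first equation in (2.5). Also $d_i(0)\le p_i-p_i^2$, so $\theta\le\kappa\le1$ and $\tau^2=\min\{1,\epsilon/\theta\}$.

Let $y_\pm=\gamma_i(u_\pm-P_i(u_\pm))=\nabla g_i^\epsilon(P_i(u_\pm))$. Their average is
$$y=\alpha h-\gamma_iX_i=\alpha_ih-\gamma_i\phi_i,\qquad\text{and}\qquad\|y-\epsilon X_i\|\le1.\tag{3.6}$$
Put $r_i^2=\mathbb E\|X_i\|^2=\sigma_i^2+\mathbb E\|\phi_i\|^2\ge r^2$. Taking the inner product with $X_i$ gives $\alpha\sigma_i^2\ge(\gamma_i+\epsilon)r_i^2-r_i$. If $r\ge2/\epsilon$, this implies $\alpha\sigma_i^2\ge\gamma_ir^2+r$. We have $\sum_i\sigma_i^2=(K-1)r^2+q_0$ and $\sum_i\gamma_i=(K-1)\alpha$. Summing therefore yields $\alpha q_0\ge Kr$, which is false. Thus $r<2/\epsilon$, the truncation of $q_i$ is inactive, and the fixed point is balanced. The remaining requirements for matched maps follow.

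From (3.6) we now get $\alpha^2(a_i^2\sigma_i^2+p_i^2q_i)=\mathbb E\|y\|^2\le9$. Hence
$$(\alpha\beta r)^2\le\alpha^2q_0+4\sum_i\alpha^2p_i^2q_i\le C .$$
This also gives the last bound in (3.5) when $p_i\ge1/2$. When $p_i<1/2$, use $\alpha\sigma_i\le6$ and $\beta\le2p_i$. ∎

> **Algorithm 2: Tilted multiple splitting**
>
> Choose balanced parameters and run Algorithm 1 with the maps (3.3). That is, its first step becomes
> $$x^{i,\pm}_{(k)}:=\arg\min_u\Big\{f_i^\epsilon(u)+\frac{\gamma_i}2\|u\|^2-\alpha\big\langle z^i_{(k-1)}\pm\tau\sigma_i\zeta^i,u\big\rangle\Big\},\qquad x^i_{(k)}:=\frac{x^{i,+}_{(k)}+x^{i,-}_{(k)}}2 .$$

Each subproblem reduces to one proximal step on $f_i$, so the rotations need not be known.

There is a simple relation to [9]. Drop the tilts and $q_0$, and replace the two orthogonalizations by $w^i=x^i-z^i$ and $z^i=x-w^i$. The step then minimizes
$$f_i^\epsilon(u)+\sum_{j\ne i}\Big(\langle\nabla f_j^\epsilon(x^j),u\rangle+\frac{\alpha_j}2\|u-x^j\|^2\Big).$$
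This is the subproblem of Goldfarb and Ma, with each function linearized at its own last point and given its own penalty parameter.

The next lemma shows that a single number controls both the contraction gained by tilting and the bias it causes.

**Lemma 3.3.** *For balanced parameters, with $d_i=d_i(\varrho_\tau)$,*
$$s_i\le\frac{a_i}{p_i}\Big(1-\frac{d_i}{2a_ip_i}\Big),\qquad\mathbb E\langle P_i(u_+)-P_i(u_-),y_+-y_-\rangle\le\frac{Cr\tau^2d_i}\beta .$$

*Proof.* Let $\bar J=(J_i(u_+)+J_i(u_-))/2$, so that $D_h\phi_i=\bar J/p_i-I$. Since $J_i^2\preceq J_i$,
$$\tfrac1n\mathbb E\operatorname{tr}\bar J^2\le\tfrac12p_i+\tfrac12(p_i-d_i).$$
Hence $s_i\le(p_i-d_i/2)/p_i^2-1$, which is the first claim.

Next apply (2.1) to $P_i$ and $I-P_i$. The expectation in the second claim equals
$$2\gamma_i\frac{\sigma_i^2(1+\tau^2)}{p_i^2}\int_{\varrho_\tau}^1d_i(\varrho)\,d\varrho\le\frac{4\alpha\sigma_i^2\tau^2d_i}{p_i},$$
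because $d_i(\cdot)$ is nonincreasing. Now use (3.5) and $\sigma_i\le r$. ∎

It remains to bound $d_i(\varrho_\tau)$ from below. For a general field of matrices between $0$ and $I$, it can be of order $\tau^2$, as a smoothly rotating projection shows. Jacobians of proximal maps do better, because their derivatives are symmetric tensors. The proof adapts Ledoux's semigroup approach to Gaussian isoperimetry [11].

We use the following bound [26]. If $B_l$ are symmetric matrices of order at most $n$ with $\sum_lB_l^2\preceq v^2I$, and $Z_l$ are independent standard normal variables, then
$$\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_lZ_lB_l\Big)\le n\exp(\lambda^2v^2/2)\qquad\text{for all real }\lambda.\tag{3.7}$$

**Lemma 3.4.** *Let $J$ be the almost everywhere defined Hessian of a convex function on $\mathbb R^n$ with 1-Lipschitz gradient. Let $d(\varrho)=\frac1n\mathbb E\operatorname{tr}[J(u)(I-J(u'))]$, where $u,u'$ are centered isotropic Gaussian vectors with equal positive variance and correlation $\varrho\in[0,1)$. If $d(\varrho)>0$, then, with an absolute constant $C$,*
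$$\sqrt{1-\varrho}\;d(0)\le C\,d(\varrho)\sqrt{\log(3/d(\varrho))}.$$

*Proof.* By scaling we may assume that $u$ is standard normal. The case $\varrho=0$ is trivial, so write $\varrho=e^{-2t}$ and $d=d(\varrho)$. With $Z$ standard normal in $\mathbb R^n$, put
$$J^{s}(x)=\mathbb E\,J\big(e^{-s}x+\sqrt{1-e^{-2s}}\,Z\big),\qquad b_s=(e^{2s}-1)^{-1/2}.$$
The Hermite expansion of $J$ gives
$$nd=\mathbb E\operatorname{tr}\big[J^t(u)-J^t(u)^2\big],\qquad n\big(d(0)-d\big)=\int_t^\infty\mathbb E\langle\nabla J^t(u),\nabla J^s(u)\rangle\,ds.\tag{3.8}$$
Each $J^s$ is a smooth Hessian, so $\nabla J^s$ is a fully symmetric 3-tensor. Integration by parts gives
$$\partial_lJ^s(x)=b_s\,\mathbb E\big[Z_l\,J\big(e^{-s}x+\sqrt{1-e^{-2s}}\,Z\big)\big].\tag{3.9}$$
Bessel's inequality, applied to $Jv$ for each fixed vector $v$, then shows that $\sum_l(\partial_lJ^s)^2\preceq b_s^2I$.

Fix $x$ and $s$, and let $T=\nabla J^t(x)$ and $S=\nabla J^s(x)$. Work in an orthonormal eigenbasis of $J^t(x)$. Let $I_0$ index the eigenvalues that are at most $1/2$, and let $I_1$ index the others. Among any three indices, two belong to the same class. By the symmetry of $T$ and $S$,
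$$\langle T,S\rangle=\sum_{\iota=0}^1\ \sum_{j,j'\in I_\iota}\ \sum_{l}c^\iota_l\,T_{jj'l}S_{jj'l},\tag{3.10}$$
where $c^\iota_l=1$ for $l\in I_\iota$ and $c^\iota_l=3$ otherwise.

By (3.9), the term $\iota=0$ equals $b_t\,\mathbb E_Z\operatorname{tr}(AB)$. Here $A$ is the $I_0\times I_0$ block of $J(e^{-t}x+\sqrt{1-e^{-2t}}Z)$, and $B$ is the same block of $\sum_lc_l^0Z_l\,\partial_lJ^s(x)$. Since $\mathbb EZ_l=0$, the term $\iota=1$ has the same form, with the $I_1\times I_1$ blocks of $I-J$ and of $-\sum_lc_l^1Z_l\,\partial_lJ^s(x)$. In both cases, with $v=3b_s$,
$$0\preceq A\preceq I,\qquad\mathbb E_Z\operatorname{tr}A\le2\operatorname{tr}\big[J^t(x)-J^t(x)^2\big],\qquad\mathbb E_ZB^2\preceq v^2I.$$

Let $\eta=v\sqrt{2\log(3/d)}$. Then $\operatorname{tr}(AB)\le\eta\operatorname{tr}A+\operatorname{tr}(B-\eta I)_+$. Using $y_+\le e^{\lambda y}/\lambda$ and (3.7) with $\lambda=\eta/v^2$, we get $\mathbb E_Z\operatorname{tr}(B-\eta I)_+\le nvd$. Averaging over $x$ and using the first identity in (3.8) gives
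$$\mathbb E\langle\nabla J^t,\nabla J^s\rangle\le Cn\,b_tb_s\,d\sqrt{\log(3/d)}.$$
Finally, $\int_0^\infty b_s\,ds=\pi/2$ and $b_t\le(1-\varrho)^{-1/2}$. The second identity in (3.8) completes the proof. ∎

We can now prove the main complexity result.

**Theorem 3.5.** *Let Assumption 2.1 hold, let $n\ge\epsilon^{-C}$, and take any balanced parameters. With high probability, the point $x_{(k)}$ of Algorithm 2 is $C\epsilon$-optimal for $k=\lceil C\theta^{-1}\log(1/\epsilon)\rceil$. This number of iterations satisfies*
$$k\le C(\kappa^2\epsilon)^{-1/3}\log^{4/3}(1/\epsilon)+C\kappa^{-1}\log^{3/2}(1/\epsilon).\tag{3.11}$$

*Proof.* We have $1-\varrho_\tau\ge\tau^2$ and $d_i\ge c\epsilon^4$. Summing Lemma 3.4 over $i$ gives $\theta\ge c\tau\kappa/\sqrt{\log(1/\epsilon)}$. Either $\tau=1$, or $\tau^2=\epsilon/\theta$ and then $\theta^3\ge c\kappa^2\epsilon/\log(1/\epsilon)$. This proves (3.11).

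Since $\theta\ge c\epsilon^4$, the number $k$ is at most polynomial in $1/\epsilon$. The condition on $n$ therefore makes $\delta$ smaller than any prescribed power of $\epsilon$.

Next we show that the increments become small. By (2.7) and Lemma 3.3, the vector with entries $\|\Delta^i_{(k)}\|^2/a_i$ is bounded entrywise by $H$ times its predecessor, plus $O(\delta)$, where
$$(Hv)_i=\Big(1-\frac{d_i}{2a_ip_i}\Big)\sum_{j\ne i}\frac{a_j}{p_i}v_j .$$
The matrix $H$ is nonnegative and $H\mathbf 1\le\mathbf 1$. Choose $i$ with $d_i\ge\theta\beta/K$, and choose $j$ with $a_j$ largest. Then $a_j\ge1/K$ and $p_j\le\beta$. Whether or not $j=i$,
$$(H^2\mathbf 1)_j\le1-\frac{d_i}{2p_j}\le1-\frac\theta{2K}.$$
In every row other than $j$, the average defining $H$ gives index $j$ a weight of at least $1/K$. Hence $H^3\mathbf 1\le(1-\theta/(2K^2))\mathbf 1$. The initial entries are at most $\epsilon^{-C}$, and the error terms add up to $k\cdot O(\delta)$. It follows that $\|\Delta^i_{(k)}\|\le\epsilon^2$ for all $i$.

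Write $x=x_{(k)}$, $x^{i,\pm}=x^{i,\pm}_{(k+1)}$ and $x^i=x^i_{(k+1)}$. Let $y^{i,\pm}=\nabla f_i^\epsilon(x^{i,\pm})$, with average $y^i=\alpha z^i_{(k)}-\gamma_ix^i$. By (2.6),
$$\sum_iy^i=\alpha\sqrt{q_0}\,\nu-\sum_i\gamma_i\Delta^i_{(k)}+O(\delta),$$
which has norm at most $C\epsilon$. Also $\|x^i-x\|\le2\epsilon^2$, and $\|y^i\|\le C$ by (3.1) and (3.5).

Fix $u$ with $\|u\|\le1$. Average the gradient inequalities at $x^{i,+}$ and $x^{i,-}$, and use convexity. This gives
$$f_i^\epsilon(x^i)\le f_i^\epsilon(u)+\langle y^i,x^i-u\rangle+\tfrac14\langle x^{i,+}-x^{i,-},y^{i,+}-y^{i,-}\rangle .$$
The middle terms sum to at most $C\epsilon(1+r)$. By Lemmas 2.4(b) and 3.3, the last terms sum to at most $Cr\tau^2\theta+O(\delta)\le C\epsilon r+O(\delta)$. Since $\|x^i\|^2=r^2+O(\delta)$, (3.1) yields
$$F(x)\le F(u)+C\epsilon(1+r)-\frac{K\epsilon}2r^2\le F(u)+C\epsilon .\qquad∎$$

**Remark 3.6.** We have $\mathbb E\|J_i-M_i\|_F^2\le\operatorname{tr}(M_i-M_i^2)\le n\beta\kappa$. If $\kappa$ is small, the Gaussian Poincaré inequality therefore shows that every $P_i$ is close in mean square to an affine map whose linear part is nearly an orthogonal projection. Such maps are the proximal maps of linear functions restricted to affine subspaces. In this sense, linear equality constraints are the only obstruction to the exponent $1/3$. In general $\kappa$ depends on $\epsilon$. Section 4 bounds it uniformly.

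**Remark 3.7.** Definition 3.1 consists of $2K+1$ scalar equations. They involve only Gaussian averages of single functions, which are the same for $f_i$ as for $g_i$. We treat their solution as preprocessing and do not count its cost. The lower bounds in Section 5 give competing methods full knowledge of the $g_i$ as well. Apart from the proximal steps, iteration $k$ takes $O(kn)$ operations per processor.

## 4. Multiple splitting for regularized problems

We call a convex function a *symmetric regularizer* if it is nonnegative, positively homogeneous, and invariant under a group of orthogonal maps that acts irreducibly on a subspace of codimension at most one. The following examples are 1-Lipschitz, and for each of them $\mathbb Eg(\xi)$ is bounded below by an absolute constant:

- the norm $\|u\|_1/\sqrt n$, and the similarly normalized group norm with groups of equal size;
- the norm $\|u\|_*/\sqrt d$ on $d\times d$ matrices;
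- the distance to the nonnegative orthant or to the semidefinite cone.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $g_1$ be a symmetric regularizer with $\bar g:=\mathbb Eg_1(\xi)>0$. Let $n\ge\epsilon^{-C}$. Then, for arbitrary $g_2,\dots,g_K$, all balanced parameters satisfy $\kappa\ge c\bar g^2$. Consequently, with high probability, Algorithm 2 run with tolerance $\epsilon/C$ finds an $\epsilon$-optimal point in at most*
$$C\,\bar g^{-2}\,\epsilon^{-1/3}\log^{4/3}(1/\epsilon)$$
*iterations.*

*Proof.* The symmetric matrix $M_1$ commutes with the group, so its compression to the irreducible subspace is scalar. Thus $M_1$ differs from a scalar matrix by a matrix of rank at most 2 and norm at most 1. Since $a_1p_1\ge c\epsilon^2$, we get
$$d_1(0)\ge a_1p_1-2/n\ge a_1p_1/2 .$$
It suffices to show that $a_1p_1/\beta\ge c\bar g^2$. If $a_1\ge1/2$, this follows from $\beta\le2p_1$ and $\bar g\le1$.

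Suppose that $p_1>1/2$. Write $\gamma_1u_+=\omega\xi'$, where $\xi'\sim\mathcal N(0,I/n)$ and $\omega=\alpha\sigma_1\sqrt{1+\tau^2}$. By (3.5), $\beta\le C\min\{1,1/\omega\}$.

The function $g_1$ is the support function of a closed convex set $\mathcal Y$ that contains 0 and lies in the unit ball. For $x=P_1(u_+)$ and $y=\Pi_{\mathcal Y}(x/\epsilon)$, the optimality condition reads $\omega\xi'=(\gamma_1+\epsilon)x+y$. Since $x-\epsilon y$ is normal to $\mathcal Y$ at $y$,
$$y=\Pi_{\mathcal Y}(\omega'\xi'),\qquad\omega'=\frac\omega{1+\epsilon(\gamma_1+\epsilon)}\ge\frac\omega{2K}.$$
So $y$ maximizes $\omega'\langle\cdot,\xi'\rangle-\frac12\|\cdot\|^2$ over $\mathcal Y$. Compare it with $sy'$, where $y'\in\partial g_1(\xi')$ and $s=\min\{1,\omega'\bar g\}$. This gives
$$\mathbb E\langle y,\xi'\rangle\ge s\bar g-\frac{s^2}{2\omega'}\ge\frac{s\bar g}2 .$$
On the other hand, integration by parts gives $\mathbb E\langle x,\xi'\rangle\ge0$ and
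$$\omega a_1=\mathbb E\langle\omega\xi'-\gamma_1x,\xi'\rangle=\mathbb E\langle\epsilon x+y,\xi'\rangle .$$
Hence $a_1\ge c\bar g^2\min\{1,1/\omega\}\ge c\bar g^2\beta$. The iteration bound follows from (3.11). ∎

## 5. Lower bounds

In this section $K=2$; adding zero functions covers larger $K$. Let $n$ be even, let $Q$ be the projection on the first $n/2$ coordinates, and let $b$ be the first coordinate vector.

Consider a $k$-round method and a point $x$ computed from its answers. Append a round in which each processor asks for $U_ix$ and then asks one more nonvoid forward question. Then $\mathcal W_i=\mathcal W_i^k$, and
$$x=z^i+w^i,\qquad z^i\in\mathcal V_i,\quad w^i\in\mathcal W_i .$$
Moreover, $\mathcal V_i$ contains a unit vector orthogonal to both $x$ and $\mathcal V_i^k$. For $0\le\ell\le k$ define
$$A_{i,\ell}=\operatorname{dist}(z^i,\mathcal V_i^\ell),\qquad B_{i,\ell}=\operatorname{dist}(w^i,\mathcal W_i^\ell).$$
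Thus $A_{i,0}=\|z^i\|$ and $B_{i,k}=0$. We will show that these distances can decrease only slowly when $x$ is nearly optimal.

Throughout the section we assume
$$\epsilon\le c,\qquad n\ge\epsilon^{-C},\qquad N\le\epsilon^Cn/\log n .\tag{5.1}$$
For $k\le1/\epsilon$, the extended method then has $\delta\le\epsilon^2$.

**Lemma 5.1.** *Fix an absolute constant $R$. With high probability, if $\|x\|\le R$, then*
$$\|z^1\|^2+\|z^2\|^2\ge\|x\|^2-C\delta,\qquad A_{3-i,\ell+1}\ge B_{i,\ell}-C\delta\quad(\ell<k).\tag{5.2}$$
*If in addition $QU_ix$ is within distance $v$ of the line $\mathbb Rb$, then*
$$\|z^i\|\le\frac{\|(I-Q)U_ix\|}{\sqrt2}+v+C\delta,\qquad B_{i,\ell}\ge A_{i,\ell}-2v-C\delta .\tag{5.3}$$

*Proof.* By Lemma 2.4(a), $\|w^1\|^2+\|w^2\|^2\le\|x\|^2+C\delta$, which is the first inequality. If $B_{i,\ell}>0$, there is a unit vector $e\in\mathcal W_i\ominus\mathcal W_i^\ell$ with $\langle x,e\rangle=B_{i,\ell}$. It is $C\delta$-orthogonal to $\mathcal W_{3-i}$ and to $\mathcal V_{3-i}^{\ell+1}$. This gives the second inequality.

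For every unit vector $e\in\mathcal V_i$, Lemma 2.4(b) gives $|\langle b,U_ie\rangle|\le C\delta$ and $\|(I-Q)U_ie\|\le1/\sqrt2+C\delta$. Hence $|\langle QU_ix,U_ie\rangle|\le v+C\delta$. Taking $e$ along $z^i$ proves the first part of (5.3).

Now take $e\in\mathcal V_i\ominus\mathcal V_i^\ell$ with $\langle x,e\rangle=A_{i,\ell}$, and let $e'=U_i^\top(I-2Q)U_ie$. This unit vector is $C\delta$-orthogonal to $\mathcal V_i$ by (2.4). It is $C\delta$-orthogonal to $\mathcal W_i^\ell$ by Lemma 2.4(c), applied to the pair $\pm e$. Therefore
$$B_{i,\ell}+C\delta\ge\langle x,e'\rangle\ge A_{i,\ell}-2v-C\delta .\qquad∎$$

### 5.1. The basis pursuit problem

Consider basis pursuit in penalty form:
$$F(x)=\frac{\|U_1x\|_1}{\sqrt n}+\Lambda\|QU_2x-b\|,\qquad\Lambda\ge1.\tag{5.4}$$
We use Kashin's theorem [10, 25]: with probability at least $1-e^{-cn}$, every element $u$ of a uniformly random subspace of dimension $n/2$ satisfies $\|u\|\le C\|u\|_1/\sqrt n$. Split $x$ into its components in $\ker QU_2$ and in the orthogonal complement. We obtain
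$$\|x\|\le C(F(x)+1)\quad\text{for all }x,\tag{5.5}$$
with $C$ independent of $\Lambda$. After rescaling $x$ and $F$ by constants, (5.4) is therefore an instance of Theorem 4.1 whose minimizers lie in the unit ball.

**Theorem 5.2.** *There is an absolute constant $\Lambda$ with the following property. Under (5.1), every method with $k\le c\,\epsilon^{-1/3}$ rounds returns, with high probability, a point $x$ with $F(x)>\min F+\epsilon$ for problem (5.4).*

*Proof.* Let $Z$ be standard normal and choose $\lambda$ with $\mathbb P(|Z|>\lambda)=1/2$. Let $Y$ clip a real number to $[-\lambda,\lambda]$, and let $S(t)=t-Y(t)$ be soft thresholding. On vectors, $Y$ and $S$ act coordinatewise with threshold $\lambda/\sqrt n$. Put $\mu=\mathbb ES(Z)^2$. Integration by parts gives
$$\tfrac12=\mathbb E\,ZS(Z)=\mu+\lambda\,\mathbb E|S(Z)|.\tag{5.6}$$
Together with the Cauchy–Schwarz inequality, this shows that $1/4<\mu<1/2$. Define $F^\circ=\lambda^{-1}\sqrt{1/2-\mu}$.

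*Step 1: $\min F\le F^\circ+C\epsilon$ with high probability.* Use Algorithm 1 with
$$X_1(h)=2\sigma_1S(h/\sigma_1),\qquad X_2(h)=h+b+(1-\epsilon)(I-2Q)h,$$
$$q_0=0,\qquad q_2=\big[1-(1-\epsilon)^2(4\mu-1)\big]^{-1},\qquad q_1=(4\mu-1)q_2 .$$
These maps are matched, with $s_1=1$ and $s_2=(1-\epsilon)^2$. By (5.6) and $\sigma_1^2=q_2\le1/(2-4\mu)$,
$$\mathbb Eg_1(X_1)=2\sigma_1(1/2-\mu)/\lambda\le F^\circ .$$
Also $\mathbb Eg_2(X_2)=\Lambda\epsilon\,\mathbb E\|Qh\|$. After $C\epsilon^{-1}\log(1/\epsilon)$ iterations, (2.7) makes the increments smaller than $\epsilon$. The claim follows from (2.6) and Lemma 2.4(b).

*Step 2: the structure of a nearly optimal output.* Suppose that the high-probability events hold and that $F(x)\le F^\circ+C\epsilon\le F^\circ+1$. By (5.5), $r:=\|x\|$ and $v:=\|QU_2x-b\|$ are bounded independently of $\Lambda$. We have $\|QU_2x\|^2\ge1-2v$, so (5.3) gives $\|z^2\|^2\le(r^2-1)/2+C(v+\delta)$. By (5.2),
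$$\sigma:=\|z^1\|\ge\sqrt{(r^2+1)/2}-C_0v-C\delta,\tag{5.7}$$
where $C_0$ does not depend on $\Lambda$. We fix $\Lambda=(C_0+1)/\lambda$.

Let $u=U_1x$. Write $U_1z^1=\sigma h$, where $U_1^\top h$ is a unit vector of $\mathcal V_1$. Then $\langle u,h\rangle=\sigma$, and $\|S(h)\|$ is within $C\delta$ of $\sqrt\mu$. The quantities
$$D_1=\lambda g_1(u)-\langle u,Y(h)\rangle,\qquad D_2=r\|S(h)\|-\langle u,S(h)\rangle$$
are nonnegative, and $\lambda g_1(u)=D_1+D_2+\sigma-r\|S(h)\|$. The Cauchy–Schwarz inequality gives $\sqrt{(r^2+1)/2}\ge r\sqrt\mu+\lambda F^\circ$. With (5.7) we obtain
$$\lambda F(x)\ge\lambda F^\circ+D_1+D_2+v-C\delta .$$
This calculation parallels the Gaussian comparison analysis of $\ell_1$ problems [24, 27]. Put $\rho=r/\|S(h)\|\le C$. Since $\|u-\rho S(h)\|^2=2\rho D_2$, we conclude that
$$D_1\le C\epsilon,\qquad\|u-\rho S(h)\|^2\le C\epsilon,\qquad v\le C\epsilon,\qquad\sigma\ge\tfrac12 .\tag{5.8}$$

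*Step 3: the progress of processor 1.* We claim that
$$B_{1,\ell}\ge s-C(s^2+\epsilon/s)\qquad\text{whenever }0<s\le\min\{A_{1,\ell},1/4\}.\tag{5.9}$$
The extra forward question lets us choose a unit vector $e\in\mathcal V_1\ominus\mathcal V_1^\ell$ with $\langle x,e\rangle=s$. The reflected vector $z'=z^1-2se$ has norm $\sigma$. Let $h'=U_1z'/\sigma$, $y=Y(h)$ and $y'=Y(h')$.

The map $\Phi=I-2Y$ is 1-Lipschitz, and $\mathbb E\langle\Phi(\xi),\xi\rangle=0$ by the choice of $\lambda$. So the vector $\sigma U_1^\top(\Phi(h)-\Phi(h'))$ has norm at most $2s$. By (2.4) and Lemma 2.4(c), its projections on $\mathcal V_1$ and $\mathcal W_1^\ell$ have norm at most $C\delta$. Taking its inner product with $x$ gives
$$2s^2-2\sigma\langle u,y-y'\rangle\le2sB_{1,\ell}+C\delta .\tag{5.10}$$

Let $R=S(2y-y')$. The coordinates of $2y-y'-R$ are at most $\lambda/\sqrt n$ in absolute value. Its inner product with $u$ is therefore at most $\lambda g_1(u)$, and
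$$\langle u,y-y'\rangle\le D_1+\langle u,R\rangle\le D_1+\rho\,|\langle S(h),R\rangle|+\|u-\rho S(h)\|\,\|R\| .\tag{5.11}$$

By Lemma 2.4(b), we may compute $\|R\|^2$ and $\langle S(h),R\rangle$ as Gaussian means, up to $C\delta$. In these means a coordinate of $\sqrt n\,(h,h')$ is $(Z_0+Z_1,Z_0-Z_1)$. Here $Z_0,Z_1$ are independent centered normal variables with variances $1-s^2/\sigma^2\ge3/4$ and $s^2/\sigma^2\le4s^2$.

The corresponding coordinate of $\sqrt nR$ is at most $2|Z_1|$ in absolute value. It vanishes unless $\big||Z_0+Z_1|-\lambda\big|\le2|Z_1|$. On that event, $|S(Z_0+Z_1)|\le2|Z_1|$. Given $Z_1$, the event has probability at most $C|Z_1|$. Therefore
$$\|R\|^2+|\langle S(h),R\rangle|\le C\,\mathbb E|Z_1|^3+C\delta\le C(s^3+\epsilon).$$
By (5.8) and (5.11), $\langle u,y-y'\rangle\le C(s^3+\epsilon)$. Substituting this in (5.10) proves (5.9).

*Step 4: counting rounds.* Suppose that $A_{i,\ell}\ge s$ with $s\in[\epsilon^{1/3},2\epsilon^{1/3}]$. Apply (5.9) if $i=1$, and (5.3) with (5.8) if $i=2$. Together with (5.2), these give an absolute constant $C_1$ such that
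$$B_{i,\ell}\ge s-C_1\epsilon^{2/3},\qquad\text{and}\qquad A_{3-i,\ell+1}\ge s-C_1\epsilon^{2/3}\ \text{ if }\ell<k .$$
Start from $A_{1,0}=\sigma\ge2\epsilon^{1/3}$ and alternate between the processors. If $(k+1)C_1\epsilon^{2/3}\le\epsilon^{1/3}$, we reach $B_{i,k}\ge\epsilon^{1/3}$ for some $i$. This contradicts $B_{i,k}=0$. ∎

**Remark 5.3.** In the variable $u=U_1x$, problem (5.4) is the minimization of $\|u\|_1/\sqrt n+\Lambda\|Au-b\|$ with $A=QU_2U_1^\top$. A product with $A$ or $A^\top$ takes two rounds, and converting the output takes one more. So every algorithm that accesses $A$ through such products needs $\Omega(\epsilon^{-1/3})$ of them, whatever it computes in between.

### 5.2. A linear feasibility problem

Without the regularizer, the worst-case exponent returns.

**Theorem 5.4.** *Let $F(x)=\|QU_1x\|+\|QU_2x-\sqrt\epsilon\,b\|$. Under (5.1), every method with $k\le c/\epsilon$ rounds fails, with high probability, to return an $\epsilon$-optimal point.*

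*Proof.* Use Algorithm 1 with $q_0=0$, $q_1=q_2=1/4$ and the matched maps
$$X_1(h)=2(I-Q)h,\qquad X_2(h)=h+\sqrt\epsilon\,b+\sqrt{1-4\epsilon}\,(I-2Q)h .$$
Here $s_1=1$, $s_2=1-4\epsilon$, $g_1(X_1)=0$ and $\mathbb Eg_2(X_2)\le\sqrt2\,\epsilon$. As in Step 1 above, we obtain a point of the unit ball with $F\le2\epsilon$.

An $\epsilon$-optimal output $\hat x$ thus has $F(\hat x)\le3\epsilon$. Apply Lemma 5.1 to $x=\hat x/\max\{1,\|\hat x\|\}$, with $v=3\epsilon$ for both processors. If $\|x\|<1$, then $\|QU_2x\|^2\ge\epsilon/2$. In that case the first inequalities of (5.2) and (5.3) give $\epsilon/4\le C\epsilon\|x\|+C\epsilon^2$.

Hence $\|x\|\ge c$ in either case, and $A_{i,0}\ge c$ for some $i$. By the second inequalities of (5.2) and (5.3), each round loses at most $7\epsilon$. Since $B_{1,k}=B_{2,k}=0$, we get $7\epsilon(k+1)\ge c$. ∎

## 6. Conclusions

We have determined, up to a factor $\log^{4/3}(1/\epsilon)$, the number of rounds needed to minimize a symmetric regularizer plus arbitrary Lipschitz convex functions in general position and high dimension. It is $\epsilon^{-1/3}$, and a parallel splitting algorithm with two proximal steps per function and iteration attains it.

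Three questions remain open. The first is whether the logarithmic gap can be closed. The second is whether the parameters can be learned during the iteration. The third concerns the model: our rotations are centered at a known point, so data generated from an unknown planted signal are not covered.
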